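# Sharp combinatorial generalization bounds for decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the overfitting caused by tuning the $d$ thresholds of a decision tree with fixed shape, features and leaf labels, on an arbitrary labelled set of $L$ objects. For random signs and for partitions into equal halves we prove finite-sample bounds on the probability of a deviation $\varepsilon$. In them the shattering coefficient is replaced by $\frac1{d!}\bigl(2\varepsilon^2L/(1+\varepsilon)\bigr)^d$, up to an explicit factor that tends to 1 when $d$ is fixed and $\varepsilon^2L\to\infty$. For random signs this is the asymptotically exact worst case in that whole range. For training and test samples growing in any proportion we obtain a limiting $\chi^2$ bound with $2d+1$ degrees of freedom. On one data set, empirical risk minimization attains it as the confidence level tends to one. When the leaves carry distinct classes and the labels are randomly permuted, we find the exact worst-case law of the training error for every $L$.

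## 1 Introduction

The bound of Vapnik and Chervonenkis (1971) multiplies the deviation probability of one classifier by the number of classifiers, however similar they are. The combinatorial theory of overfitting (Vorontsov, 2010, Vorontsov et al., 2011) aims to replace this number by the true multiplier. Its splitting and connectivity bounds are exact for model sets such as the monotonic lattice. For real sets, such as threshold conjunctions, they are upper bounds that may be loose. Two questions remain. How much does connectivity save for a real set of classifiers? Does some model set describe the worst case over all data?

We answer both questions for decision trees of fixed structure with $d$ free thresholds. These include conjunctive rules and decision lists. The results also cover the tuning of class offsets in a multiclass classifier.

For a set of VC-dimension $d$ and an independent sample of size $\ell$, Talagrand (1994) bounds the probability of a deviation $M/\sqrt\ell$ by $\frac KM(KM^2/d)^de^{-2M^2}$, with $K$ unspecified. Bounds specific to trees use the growth function (Leboeuf et al., 2020) or contain unspecified constants (Xu et al., 2026). Exact laws are known for one or two cutpoints on a single feature (Gnedenko and Korolyuk, 1951, Boulesteix and Strobl, 2007). Tail constants are known for particular random fields (Hogan and Siegmund, 1986) and for the worst bivariate distribution function in the Gaussian limit (Adler and Brown, 1986). We know of no earlier result that identifies the worst case for trees on arbitrary features and labels.

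The multiplier turns out to be

$$\Delta(\varepsilon)=\frac1{d!}\left(\frac{2\varepsilon^2L}{1+\varepsilon}\right)^d.\tag{1}$$

For random signs, fixed $d$ and $\varepsilon^2L\to\infty$, the largest possible deviation probability is $(1+o(1))\Delta(\varepsilon)$ times that of one classifier. It does not depend on the shape of the tree, and a tree that tests only one feature attains it.

The proof uses no union bound and no chaining. We soften the thresholds, which bounds the number of bad partitions by the dimension of a vector space. We then estimate that dimension on a different set of classifiers, the monotonic lattice. Counting by dimension follows the proof of Sauer's lemma by Frankl and Pach (1983). The maps we use define multiview varieties, whose degenerations were studied by Aholt et al. (2013). The new step is to consider forms that vanish on such a variety to high order.

Sections 2 and 3 give the definitions. Section 4 proves the main counting theorem, and section 5 puts it in closed form. Section 6 shows that model sets are extremal. Section 7 derives the $\chi^2$ bound for partitions in any proportion.

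## 2 Definitions and notation

We use the framework of Vorontsov et al. (2011). Let $\mathbb X=\{x_1,\dots,x_L\}$ be a set of objects. A classifier is identified with its error vector $a\in\{0,1\}^L$, and $A$ is a nonempty set of such vectors. For $X\subseteq\mathbb X$ put $n(a,X)=\sum_{x_i\in X}a_i$ and $\nu(a,X)=n(a,X)/|X|$. The Hamming distance is $\rho$, and $[\,\cdot\,]$ is the indicator of a statement.

**Permutational probability.** The training sample $X$ is a uniformly random subset of size $\ell$. The test sample $\bar X=\mathbb X\setminus X$ has size $k=L-\ell$. Put $\delta(a,X)=\nu(a,\bar X)-\nu(a,X)$. For a learning algorithm $\mu\colon X\mapsto\mu X\in A$, the *probability of overfitting* is

$$Q_\varepsilon(\mu)=\mathsf P\bigl[\delta(\mu X,X)\ge\varepsilon\bigr]\ \le\ \widetilde Q_\varepsilon(A)=\mathsf P\Bigl[\max_{a\in A}\delta(a,X)\ge\varepsilon\Bigr].$$

An algorithm that minimizes $n(a,X)$ is an *empirical risk minimizer* (ERM).

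**Random signs.** For independent uniform signs $\sigma_i=\pm1$ put

$$R_\varepsilon(A)=\mathsf P\Bigl[\max_{a\in A}\frac1L\sum_{i=1}^L\sigma_i(2a_i-1)\ge\varepsilon\Bigr].$$

The mean of this maximum is the Rademacher complexity of $A$.

**Neighbourhoods.** Let $U_t(A)=\{y\in\{0,1\}^L:\rho(y,A)\le t\}$. If $\sigma_i=2y_i-1$, then $\sum_i\sigma_i(2a_i-1)=L-2\rho(y,a)$. If $\ell=k$ and $y$ is the indicator of $\bar X$, the same sum equals $L\,\delta(a,X)$. Hence for $\varepsilon=1-2t/L$ with integer $t$,

$$R_\varepsilon(A)=\frac{|U_t(A)|}{2^L},\qquad \widetilde Q_\varepsilon(A)=\frac{\#\{y\in U_t(A):\sum_i y_i=k\}}{\binom L\ell}\quad\text{if }\ell=k.\tag{2}$$

For a single classifier the first quantity is the binomial tail $R^0_\varepsilon=2^{-L}\sum_{j\le t}\binom Lj$.

## 3 Threshold sets of classifiers

Fix $d\ge1$. For each object $x_i$ and each *state* $c\in\{0,\dots,d\}$, let a score $s_{ic}\in\mathbb R$ and a loss $I_{ic}\in\{0,1\}$ be given. An offset vector $b\in\mathbb R^{d+1}$ is *admissible* if for every $i$ the maximum of $s_{ic}+b_c$ is attained at a single state $c_i(b)$.

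**Definition 1** *A set $A$ is a $d$-threshold set if, for some scores and losses, each $a\in A$ has the form $a_i=I_{i,c_i(b)}$ with an admissible $b$.*

A multiclass rule $\arg\max_c(s_c(x)+b_c)$ with tuned offsets is of this form. Ties broken by a fixed priority are removed by perturbing $b$. Subsets of a $d$-threshold set, and its restrictions to subsamples, are again $d$-threshold sets.

Now fix a binary tree with $d$ internal nodes, a label in each leaf, and a real feature $x^v$ at each node $v$. An object goes right at $v$ if $x^v>\theta_v$. Features may repeat and may be arbitrary functions of the object.

**Lemma 2** *For any objects and any true labels, the error vectors obtained by varying the thresholds $\theta_v$ form a $d$-threshold set.*

**Proof:** Passing to ranks, assume that the features take values in $\{1,\dots,L\}$ and the thresholds are half-integers in $[\frac12,L+\frac12]$. Then $\frac12\le|x^v-\theta_v|\le L$. Take the $d+1$ leaves as states and put $\omega=1/(L+2)$. Give a leaf the value

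$$\sum_v\pm\,\omega^{\operatorname{depth}(v)}(x^v-\theta_v),$$

where $v$ runs over the path to the leaf and the sign is plus at right turns. This is a score depending only on $x$ plus an offset depending only on $\theta$.

Compare the leaf reached by $x$ with another leaf, and let their paths separate at depth $h$. At that node the first leaf gains at least $\omega^h$ over the second. Its later terms are positive. The later terms of the second leaf total at most $L\omega^{h+1}/(1-\omega)<\omega^h$. So the leaf reached by $x$ is the unique maximizer. ■

## 4 The principle of soft thresholds

**Ballot numbers.** Put

$$\beta_n(i)=\binom ni-\binom n{i-1}=\binom ni\frac{n-2i+1}{n-i+1}\quad\text{for }0\le i\le n/2,$$

and $\beta_n(i)=0$ otherwise. Divide $\{1,\dots,L\}$ into $r$ blocks whose sizes $n_1,\dots,n_r$ differ by at most one, and define

$$W_r(j)=\sum_{i_1+\dots+i_r=j}\beta_{n_1}(i_1)\cdots\beta_{n_r}(i_r).$$

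These numbers come from the monotonic lattice whose error sets are unions of initial segments of the blocks. By the ballot theorem, $W_r(j)$ counts the vectors with $j$ ones for which zero is a nearest point of this lattice.

**Multilinear forms.** We treat two cases together:

(a) $\mathcal Y=\{0,1\}^L$ and $r=d$;

(b) $\mathcal Y$ is the set of vectors with exactly $k$ ones and $r=d+1$.

Give each object a pair of variables $u_i=(u_{i0},u_{i1})$. Let $\mathcal F$ be the real span of the monomials $u^y=\prod_iu_{i,y_i}$, $y\in\mathcal Y$. Standard basis vectors are denoted by $e_0,e_1,\dots$.

Let $\phi=(\phi_1,\dots,\phi_L)$ be a tuple of linear maps $\phi_i=(\phi_{i0},\phi_{i1})\colon\mathbb R^{d+1}\to\mathbb R^2$ in the variables $z=(z_0,\dots,z_d)$. For $F\in\mathcal F$ and $T\subseteq\{1,\dots,L\}$, let $F_T$ be the polynomial in $z$ and $(u_i)_{i\in T}$ obtained by substituting $u_i=\phi_i(z)$ for all $i\notin T$. Define

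$$\mathcal F_j=\{F\in\mathcal F: F_T=0\text{ whenever }|T|<j\}.$$

Thus $\mathcal F=\mathcal F_0\supseteq\mathcal F_1\supseteq\cdots$, and these spaces depend on $\phi$.

**Lemma 3** *Let $A$ be a $d$-threshold set and $t\ge0$ an integer. For all $\phi$ in some nonempty open set,*

$$|U_t(A)\cap\mathcal Y|\le\dim\mathcal F/\mathcal F_{t+1}.$$

**Proof:** For $\tau>1$ put

$$\phi_i(z)=\sum_{c=0}^d\tau^{s_{ic}}z_c\,e_{I_{ic}},\qquad z^b=(\tau^{b_0},\dots,\tau^{b_d}).$$

Let an admissible $b$ give the classifier $a$. Then $\phi_i(z^b)$, divided by $\tau^{\max_c(s_{ic}+b_c)}$, tends to $e_{a_i}$ as $\tau\to\infty$.

For each $y\in U_t(A)\cap\mathcal Y$ choose $a\in A$ with $\rho(y,a)\le t$ and an offset $b$ that gives $a$. Let $T=\{i:y_i\ne a_i\}$. Define $\Lambda_y(F)$ as the value of $F$ at

$$u_i=e_{y_i}\ \ (i\in T),\qquad u_i=\phi_i(z^b)\ \ (i\notin T).$$

This is a value of $F_T$, so the functional $\Lambda_y$ vanishes on $\mathcal F_{t+1}$.

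Consider the square matrix $\bigl(\Lambda_y(u^{y'})\bigr)$ with $y,y'\in U_t(A)\cap\mathcal Y$. After its rows are rescaled, it tends to the identity as $\tau\to\infty$. Fix $\tau$ for which it is nonsingular. It stays nonsingular when $\phi$ is slightly perturbed and the points $z^b$ are kept. For all such $\phi$ the $\Lambda_y$ are independent functionals on $\mathcal F/\mathcal F_{t+1}$. ■

**Lemma 4** *Let every $\phi_i$ have rank 2, let $j\le L/2$, and let $F\in\mathcal F_j$. For each $T$ of size $j$ there is a unique form $f_T(z)$ of degree $L-2j$, possibly zero, such that*

$$F_T=f_T(z)\prod_{i\in T}\det\bigl(\phi_i(z),u_i\bigr).\tag{3}$$

*For each $S$ of size $j-1$,*

$$\sum_{i\notin S}\det\bigl(\phi_i(z),\phi_i(e_c)\bigr)f_{S\cup\{i\}}(z)=0,\qquad c=1,\dots,d.\tag{4}$$

*In case (b) also*

$$\sum_{i\notin S}\phi_{i0}(z)\phi_{i1}(z)f_{S\cup\{i\}}(z)=0.\tag{5}$$

**Proof:** Put $D_i=\det(\phi_i(z),u_i)=\phi_{i0}u_{i1}-\phi_{i1}u_{i0}$. For $i\in T$ write $F_T=P_0u_{i0}+P_1u_{i1}$, where $P_0,P_1$ do not contain $u_i$. Since $F_{T\setminus\{i\}}=0$, we have $P_0\phi_{i0}+P_1\phi_{i1}=0$. The linear forms $\phi_{i0},\phi_{i1}$ are coprime. Hence $P_1=G\phi_{i0}$ and $P_0=-G\phi_{i1}$ for a polynomial $G$, and $F_T=GD_i$.

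For any other $i'\in T$, the polynomial $G$ is linear in $u_{i'}$. It vanishes at $u_{i'}=\phi_{i'}(z)$, because $D_i$ is nonzero and does not contain $u_{i'}$. Repeating the argument gives (3). The degree of $F_T$ in $z$ is $L-j$, and each of the $j$ factors $D_i$ lowers it by one.

Differentiating the identity $F_S=0$ in $z_c$ gives

$$\sum_{i\notin S}F_{S\cup\{i\}}\big|_{u_i=\phi_i(e_c)}=0.$$

Insert (3) and cancel $\prod_{i\in S}D_i$ to obtain (4).

In case (b), Euler's identity gives $\sum_iF|_{u_i=(0,u_{i1})}=kF$. Substitute $u_i=\phi_i(z)$ for all $i\notin S$. The right side and the terms with $i\in S$ vanish, since $F_S=0$. By (3), a term with $i\notin S$ becomes $\phi_{i0}\phi_{i1}f_{S\cup\{i\}}\prod_{i'\in S}D_{i'}$. This proves (5). ■

**Lemma 5** *For all $\phi$ in some dense set and all $j\le L/2$,*

$$\dim\mathcal F_j/\mathcal F_{j+1}\le\binom{L-2j+d}{d}W_r(j).$$

**Proof:** Regard (4), together with (5) in case (b), as a linear system in the $\binom Lj$ unknowns $f_T$. Its matrix $M_j(\phi,z)$ is polynomial in $\phi$ and $z$.

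We compute its rank at one point, which corresponds to the monotonic lattice. Name the blocks $B_1,\dots,B_d$ in case (a) and $B_0,\dots,B_d$ in case (b). Put $\phi_i^*(z)=(z_0,z_c)$ for $i\in B_c$. At $(\phi,z)=(\phi^*,e_0)$ the system becomes

$$\sum_{i\in B\setminus S}f_{S\cup\{i\}}=0\qquad\text{for every block }B\text{ and every }S\text{ of size }j-1.$$

The inclusion matrix between the $(i-1)$-subsets and the $i$-subsets of an $n$-set has full rank over $\mathbb R$ (Gottlieb, 1966). So on one block of size $n$ the solutions supported on $i$-subsets form a space of dimension $\beta_n(i)$. Functions on subsets of $\{1,\dots,L\}$ form the tensor product of the corresponding spaces for the blocks, and the equations of each block act on its own factor. Their common kernel is the tensor product of the kernels. Therefore $M_j(\phi^*,e_0)$ has nullity $W_r(j)$.

For each $j$ choose a minor of order $\binom Lj-W_r(j)$ that is nonzero at $(\phi^*,e_0)$. Consider those $\phi$ for which all these minors are nonzero at $z=e_0$ and all $\phi_i$ have rank 2. They form a dense set, since only zeros of finitely many nonzero polynomials are excluded.

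For such $\phi$, the columns of $M_j(\phi,z)$ that pass through the chosen minor are independent over $\mathbb R[z]$. A polynomial solution $(f_T)$ is therefore determined by its remaining $W_r(j)$ components. By Lemma 4, the linear map $F\mapsto(f_T)_{|T|=j}$ sends $\mathcal F_j$ to solutions whose components are forms of degree $L-2j$ in $d+1$ variables. Such forms span a space of dimension $\binom{L-2j+d}d$. The kernel of the map is $\mathcal F_{j+1}$. ■

**Theorem 6** *For every $d$-threshold set $A$ and every integer $0\le t\le L/2$,*

$$|U_t(A)|\le\sum_{j=0}^t\binom{L-2j+d}{d}W_d(j).\tag{6}$$

*Moreover, for every $k$,*

$$\#\Bigl\{y\in U_t(A):\sum_iy_i=k\Bigr\}\le\sum_{j=0}^t\binom{L-2j+d}{d}W_{d+1}(j).\tag{7}$$

**Proof:** The open set of Lemma 3 meets the dense set of Lemma 5. Take $\phi$ in both and add the dimensions of $\mathcal F_j/\mathcal F_{j+1}$ for $j=0,\dots,t$. ■

## 5 Connectivity bounds in closed form

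**Lemma 7** *For $r\in\{d,d+1\}$ and $0\le j\le L/2$,*

$$\binom{L-2j+d}{d}W_r(j)\le\binom Lj\,g(j),\qquad g(j)=\frac{(L-2j+2r)^{d+r}}{d!\,(L-j)^r}.$$

**Proof:** Put $N=\lceil L/r\rceil+1$, so that $L\le rN\le L+2r$. The function $\psi(x)=(N-2x)/(N-x)$ is nonnegative and concave on $[0,N/2]$. In a nonzero term of $W_r(j)$ we have $\beta_{n_c}(i_c)\le\binom{n_c}{i_c}\psi(i_c)$. The inequality of arithmetic and geometric means, followed by concavity, gives

$$\prod_c\psi(i_c)\le\psi(j/r)^r\le\Bigl(\frac{L-2j+2r}{L-j}\Bigr)^r.$$

The products $\prod_c\binom{n_c}{i_c}$ add up to at most $\binom Lj$. Finally, $\binom{L-2j+d}d\le(L-2j+2r)^d/d!$. ■

**Theorem 8** *Let $A$ be a $d$-threshold set. Let $\varepsilon=1-2t/L>0$ with integer $t\ge0$, and suppose $\varepsilon^2L>2d+1$. Put*

$$\kappa=\Bigl(1+\frac{2d+2}{\varepsilon L}\Bigr)^{2d+1}\Bigl(1-\frac{2d+1}{\varepsilon^2L}\Bigr)^{-1}.$$

*Then*

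$$R_\varepsilon(A)\le\kappa\,\Delta(\varepsilon)\,R^0_\varepsilon.\tag{8}$$

*If $\ell=k$, then for every learning algorithm $\mu$,*

$$Q_\varepsilon(\mu)\le\widetilde Q_\varepsilon(A)\le\kappa\,\Delta(\varepsilon)\binom Lt\Big/\binom L\ell\le\kappa\,\Delta(\varepsilon)\exp\Bigl(-\frac{L}{L+1}\,\varepsilon^2\ell\Bigr).\tag{9}$$

**Proof:** Put $w=t/(L-t)=(1-\varepsilon)/(1+\varepsilon)\le e^{-2\varepsilon}$ and $\alpha=2(d+r)/(\varepsilon L)<2\varepsilon$. The definition of $g$ gives

$$g(t-i)\le g(t)e^{\alpha i},\qquad g(t)=\Delta(\varepsilon)(1-w)^{r-d}\Bigl(1+\frac{2r}{\varepsilon L}\Bigr)^{d+r}.$$

Since $(1-e^{-x})/x$ decreases,

$$\sum_{i\ge0}(1-w)w^ie^{\alpha i}\le\frac{1-e^{-2\varepsilon}}{1-e^{-(2\varepsilon-\alpha)}}\le\frac{2\varepsilon}{2\varepsilon-\alpha}=\Bigl(1-\frac{d+r}{\varepsilon^2L}\Bigr)^{-1}.\tag{10}$$

Successive ratios of the sequence $\binom L{t-i}$, $i=0,\dots,t$, are at most $w$. So the probability law proportional to this sequence is stochastically smaller than the geometric law $(1-w)w^i$. Its mean of $e^{\alpha i}$ is therefore also bounded by (10). With $r=d$, formulas (2), (6) and Lemma 7 give (8).

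With $r=d+1$, use (7), the inequality $\binom L{t-i}\le\binom Ltw^i$ and (10). This gives the middle bound in (9). The last bound follows from

$$\binom Lt\Big/\binom L\ell=\prod_{i=1}^{\varepsilon\ell}\frac{\ell+1-i}{\ell+i}\le\prod_{i=1}^{\varepsilon\ell}\exp\Bigl(-\frac{2(2i-1)}{L+1}\Bigr).\qquad■$$

The restriction on the form of $\varepsilon$ loses nothing, since both maxima take only values $1-2t/L$. If the structure of the tree is also learned, from $n$ features and $K$ classes, the bounds hold after multiplication by $4^dn^dK^{d+1}$, which bounds the number of structures. We do not claim that this extra factor is sharp.

## 6 Model sets as the worst case

**Definition 9** *The alternating tree acts on the objects $x_i=i$. All its $d$ nodes test this single feature, and its leaves are labelled $0,1,0,\dots$ from left to right. The true label of $x_i$ is $i\bmod2$. Its set of error vectors is denoted by $A^*$.*

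Whatever its shape, this tree predicts exactly the words $0^{p_0}1^{p_1}0^{p_2}\cdots$ with $d+1$ possibly empty runs.

We use the Robinson–Schensted–Knuth correspondence (Schensted, 1961, Sagan, 2001). It is a bijection between words and pairs of tableaux of a common shape $\pi$. One tableau is standard, and the other is semistandard with the same letters as the word. The first row length $\pi_1$ equals $\operatorname{lis}(y)$, the length of the longest weakly increasing subsequence of the word $y$. For two letters it shows that exactly

$$(n-2i+1)\beta_n(i)\tag{11}$$

words of length $n$ are at distance $i$ from the chain $\{0^p1^{n-p}\}_{p=0}^n$. In particular, (6) is an equality for $A^*$ when $d=1$.

**Theorem 10** *Fix $d$. Let $\varepsilon=1-2t/L\in(0,1]$ with integer $t$, and let $\varepsilon^2L\to\infty$. Then, with the maximum over all $d$-threshold sets on $L$ objects,*

$$\max_AR_\varepsilon(A)\sim R_\varepsilon(A^*)\sim\Delta(\varepsilon)R^0_\varepsilon.$$

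**Proof:** The upper bound is (8), because $\kappa\to1$. For the lower bound we may replace error vectors by predicted words, since adding the labels modulo 2 preserves distances.

Fix an integer $M>d$ and $\gamma\in(0,1)$. Cut $\{1,\dots,L\}$ into $M$ *windows* of length $n=\lfloor(1-\gamma)L/M\rfloor$, alternating with $M+1$ *gaps* of length at least $\lfloor\gamma L/(M+1)\rfloor$. For a set $J$ of $d$ windows, let $A_J$ consist of the words with one threshold in each window of $J$, in any of its $n+1$ positions. On these windows $A_J$ is a product of $d$ chains. Elsewhere all its words coincide with one word $a_J$.

For $j\le t$, let $E_{J,j}$ be the set of $y$ with $\rho(y,A_J)=j$ that agree with $a_J$ on more than half of every gap. The majorities of $y$ on the gaps determine $J$. Hence the sets $E_{J,j}$ are pairwise disjoint, and all lie within distance $t$ of the predicted words.

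Let $T$ be a uniformly random $j$-subset of $\{1,\dots,L\}$, with $i_c$ elements in window $c$. Let $\Omega$ be the event that $T$ occupies less than half of every gap. By (11),

$$|E_{J,j}|=\binom Lj\,\mathsf E\Bigl([\Omega]\prod_{c\in J}\frac{(n-2i_c+1)^2}{n-i_c+1}\,[i_c\le n/2]\Bigr).$$

For a window or gap $B$, the variable $|B|-2|T\cap B|$ has mean at least $\varepsilon|B|$ and variance at most $|B|$. By Chebyshev's inequality, it is at least $(1-\gamma)\varepsilon|B|$ for all $B$ with probability $1-o(1)$, uniformly in $j\le t$. On this event $\Omega$ holds and $x=(n-2i_c+1)/(n+1)\ge(1-\gamma)\varepsilon$. Each factor of the product then equals

$$(n+1)\frac{2x^2}{1+x}\ge\frac{(1-\gamma)^3}{M}\cdot\frac{2\varepsilon^2L}{1+\varepsilon}.$$

Summing over $J$ and $j$ gives

$$R_\varepsilon(A^*)\ge(1-o(1))(1-\gamma)^{3d}\binom Md\frac{d!}{M^d}\,\Delta(\varepsilon)R^0_\varepsilon.$$

Let $M\to\infty$ and $\gamma\to0$. ■

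**Permuted labels.** When the states are distinct classes, the worst case can be found without any limit. For a label word $y\in\{0,\dots,d\}^L$, let

$$\operatorname{err}(y)=\min_b\#\{i:c_i(b)\ne y_i\}$$

be the least number of training errors over admissible offsets. Lemma 2 shows that a tree with distinct leaf labels makes at least this many errors, for suitable scores. For the scores $s_{ic}=ic$ the predicted words are exactly the weakly increasing ones, as for a tree on one feature with leaves $0,\dots,d$. In that case $\operatorname{err}(y)=L-\operatorname{lis}(y)$.

**Theorem 11** *Let $y$ be a uniformly random rearrangement of any fixed label word. For all scores and all integers $0\le t\le L$,*

$$\mathsf P[\operatorname{err}(y)\le t]\le\mathsf P[\operatorname{lis}(y)\ge L-t],$$

*with equality for $s_{ic}=ic$.*

**Proof:** Let $V$ be the real vector space whose basis consists of all rearrangements. The symmetric group $\mathfrak S_L$ acts on it by permuting positions.

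For each $y$ with $\operatorname{err}(y)\le t$, choose $b$ and a $t$-element set $T$ such that $y_i=c_i(b)$ outside $T$. Let $v_y\in V$ be the sum of all rearrangements $y'$ that agree with $y$ on $T$. The sum $\sum_ib_{y'_i}$ is the same for all of them. So $y$ has strictly the largest total score $\sum_is_{i,y'_i}$ among them. Ordering words by total score shows that the vectors $v_y$ are linearly independent.

The vector $v_y$ is fixed by all permutations of the $L-t$ positions outside $T$, and so are its isotypic components. By the branching rule, the irreducible module of shape $\pi$ has such a nonzero fixed vector only if $\pi_1\ge L-t$. This module has dimension $f^\pi$, the number of standard tableaux. By Young's rule it occurs in $V$ with multiplicity $K_\pi$, the number of semistandard tableaux with the given letters (Sagan, 2001).

The number of words with $\operatorname{err}(y)\le t$ is therefore at most $\sum_{\pi_1\ge L-t}K_\pi f^\pi$. By the Robinson–Schensted–Knuth correspondence, this is the number of words with $\operatorname{lis}(y)\ge L-t$. ■

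A related leading-term computation, for permutations and one particular order, appears in Rhoades (2023).

For independent uniform letters from an alphabet of size $K$, O'Donnell and Wright (2016) show that $\mathsf E\operatorname{lis}(y)\le L/K+2\sqrt L$. By Theorem 11, tuning the offsets of any fixed $K$-class scorer on such labels gives expected training accuracy at most $1/K+2/\sqrt L$. The bound on the gain over guessing does not grow with $K$.

## 7 Tight bound for partitions in any proportion

Let $\Phi$ be the standard normal distribution function. For $\lambda>0$ put

$$\Psi_d(\lambda)=\int_\lambda^\infty\frac{(2x^2)^d}{d!}\,d\Phi(x)=\binom{2d-1}{d}\,\mathsf P\bigl[\chi^2_{2d+1}\ge\lambda^2\bigr].$$

Throughout this section $d$ is fixed. We compare two processes:

$$Y(a)=\frac1{\sqrt L}\sum_i\sigma_i(2a_i-1),\qquad Z(a)=\frac{2\,\delta(a,X)}{\sqrt{1/\ell+1/k}}.$$

Put $Y_0=L^{-1/2}\sum_i\sigma_i$. By (6) and Lemma 7, every $d$-threshold set satisfies

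$$\mathsf P\bigl[\max\nolimits_AY\ge\lambda\bigr]\le\frac{2^d}{d!}\,\mathsf E\Bigl(\bigl(Y_0+2d/\sqrt L\bigr)^{2d}[Y_0\ge\lambda]\Bigr)\longrightarrow\Psi_d(\lambda)\quad(L\to\infty).\tag{12}$$

The limit follows from the central limit theorem, since all moments of $Y_0$ are bounded. Also $\Psi_d(\lambda)\sim\frac{(2\lambda^2)^d}{d!}(1-\Phi(\lambda))$ as $\lambda\to\infty$. Theorem 10 therefore gives a nonincreasing function $\eta_d(\lambda)\to0$ such that

$$\liminf_{L\to\infty}\mathsf P\bigl[\max\nolimits_{A^*}Y\ge\lambda\bigr]\ge(1-\eta_d(\lambda))\Psi_d(\lambda).\tag{13}$$

Two lemmas transfer these estimates from $Y$ to $Z$. The first is a standard approximation, whose constants do not enter the result.

**Lemma 12** *Take a sequence of $d$-threshold sets $A$ with $\min(\ell,k)\to\infty$, and let $\gamma>0$. Along a subsequence there are subsets $A'\subseteq A$ of constant size such that:*

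*1) $\mathsf P[\max_AZ>\max_{A'}Z+\gamma]\le\gamma$, and the same holds for $Y$;*

*2) the vector $(2\nu(a,\mathbb X)-1)_{a\in A'}$ has a limit $m$;*

*3) $Z|_{A'}$ converges in law to a centered Gaussian vector $G$, and $Y|_{A'}$ converges in law to $G+\xi m$, where $\xi$ is standard normal and independent of $G$.*

**Proof:** By (6) with $t=0$, the set $A$ has at most $\binom{n+d}d$ restrictions to any $n$ objects. Its VC-dimension is thus bounded in terms of $d$, and its uniform covering numbers are polynomial (van der Vaart and Wellner, 1996, Theorem 2.6.4). So for $h\in(0,1)$ there is $A'\subseteq A$, of size bounded in terms of $d$ and $h$, such that every $a\in A$ has some $a'\in A'$ with $\rho(a,a')<h^2L$.

Put $H=h\sqrt{\log(e/h)}$. Dudley's entropy bound (ibid., Corollary 2.2.8) gives $\mathsf E\max_a|Y(a)-Y(a')|\le C_dH$. For the empirical process $\mathbb G_\ell$ of $\ell$ independent uniform draws from $\mathbb X$, the local maximal inequality (van der Vaart and Wellner, 2011, Theorem 2.1) gives

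$$\mathsf E\max_a|\mathbb G_\ell(a-a')|\le C_dH+C_{d,h}/\sqrt\ell.$$

The expectation of a convex function of a sample sum can only decrease under sampling without replacement (Hoeffding, 1963, Theorem 4; for vectors, Gross and Nesme, 2010). Furthermore,

$$Z(a)=2\sqrt{L/k}\,\sqrt\ell\,\bigl(\nu(a,\mathbb X)-\nu(a,X)\bigr).$$

So for $\ell\le k$ the same bound, multiplied by $2\sqrt2$, holds for $Z$. For $\ell>k$ exchange $X$ and $\bar X$. Taking $h$ small, Markov's inequality gives 1).

Pass to a subsequence on which $|A'|$ is constant and both the vector in 2) and the covariance matrix of $Y|_{A'}$ converge. A direct calculation gives

$$\operatorname{Cov}(Z(a),Z(a'))=\frac L{L-1}\Bigl(\operatorname{Cov}(Y(a),Y(a'))-(2\nu(a,\mathbb X)-1)(2\nu(a',\mathbb X)-1)\Bigr).$$

Now 3) follows from the central limit theorems for bounded summands, under independent sampling and under sampling without replacement (Hájek, 1960). ■

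**Lemma 13** *Let $G$ be a centered Gaussian vector, $m$ a fixed vector, $\xi$ an independent standard normal variable, and $\lambda>0$. If $p=\mathsf P[\max_i(G_i+\xi m_i)>\lambda]<\frac12$, then $\mathsf P[\max_iG_i>\lambda]\le p$.*

**Proof:** We may assume $G\ne0$. Put $h(x)=\Phi^{-1}\bigl(\mathsf P[\max_i(G_i+xm_i)\le\lambda]\bigr)$. Then $h<+\infty$ everywhere, and $h$ is finite near zero.

Write $G$ as a linear image of a standard Gaussian vector. The events defining $h$ are then parallel sections of one convex set. Ehrhard's inequality (Ehrhard, 1983) states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $h$ is concave, and $h(x)\le h(0)+cx$ for some $c$. It follows that

$$\tfrac12<1-p=\mathsf E\,\Phi(h(\xi))\le\Phi\Bigl(\frac{h(0)}{\sqrt{1+c^2}}\Bigr).$$

Thus $h(0)>0$, and $1-p\le\Phi(h(0))=\mathsf P[\max_iG_i\le\lambda]$. ■

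**Theorem 14** *Fix $d$ and $\lambda>0$. Let $\varepsilon=\frac\lambda2\sqrt{1/\ell+1/k}$ and $\min(\ell,k)\to\infty$.*

*1) If $\Psi_d(\lambda)<\frac12$, then, with the maximum over all $d$-threshold sets,*

$$\limsup\ \max_A\widetilde Q_\varepsilon(A)\le\Psi_d(\lambda).$$

*2) Every ERM $\mu$ on $A^*$ satisfies*

$$\liminf Q_\varepsilon(\mu)\ge(1-\eta_d(\lambda))\Psi_d(\lambda),$$

*where $\eta_d(\lambda)\to0$ as $\lambda\to\infty$.*

**Proof:** 1) Take a sequence along which $\widetilde Q_\varepsilon(A)$ tends to the upper limit $q$. Choose $\gamma$ so small that $\lambda'=\lambda-2\gamma>0$ and $\Psi_d(\lambda')<\frac12$, and apply Lemma 12. By (12) for $A'$,

$$\mathsf P[\max(G+\xi m)>\lambda']\le\Psi_d(\lambda').$$

Lemma 13 then gives

$$q\le\gamma+\mathsf P[\max G\ge\lambda-\gamma]\le\gamma+\Psi_d(\lambda').$$

Let $\gamma\to0$.

2) The true labels alternate. On each run of a predicted word the number of errors therefore differs from half its length by at most $\frac12$. Hence $|n(a,\mathbb X)-L/2|\le(d+1)/2$ for all $a\in A^*$, and $m=0$ in Lemma 12. Since

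$$\delta(a,X)=\frac{n(a,\mathbb X)}k-\Bigl(\frac1k+\frac1\ell\Bigr)n(a,X),$$

every ERM has $Z(\mu X)\ge\max_{A^*}Z-2(d+1)/\sqrt k$. Apply Lemma 12 to a sequence along which $Q_\varepsilon(\mu)$ tends to its lower limit $q$. Both processes now have the same limit $G$, so

$$q\ge\mathsf P[\max G>\lambda+\gamma]\ge\limsup\mathsf P\bigl[\max\nolimits_{A^*}Y\ge\lambda+3\gamma\bigr]-\gamma.$$

Use (13) and let $\gamma\to0$. ■

**Corollary 15** *Let any measurable algorithm tune the $d$ thresholds of a fixed tree on $\ell$ independent examples from any distribution. If $\Psi_d(\lambda)<\frac12$, then*

$$\limsup_{\ell\to\infty}\mathsf P\Bigl[\text{true error}-\text{training error}>\frac{\lambda}{2\sqrt\ell}\Bigr]\le\Psi_d(\lambda).$$

**Proof:** Add $k$ independent test examples. Given the pooled sample, the partition is uniform. As $k\to\infty$, the test error tends to the true error almost surely and $\varepsilon\to\lambda/(2\sqrt\ell)$. Apply Fatou's lemma and then Theorem 14. ■

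For example, $\Psi_5(6)\approx0.02$ bounds the limiting probability that five tuned thresholds overfit by more than $3/\sqrt\ell$.

**Comparison with splitting and connectivity bounds.** The set $A^*$ contains about $L^d/d!$ classifiers whose runs are all long. Comparable error vectors in $A^*$ are within distance $d+1$, so these classifiers have connectivity and inferiority bounded in terms of $d$. For $\ell=k$ and fixed $\lambda$, each of them contributes at least a positive constant to the SC-bound and the UC-bound of Vorontsov et al. (2011). Both bounds therefore grow like $L^d$, while (9) stays bounded.

## 8 Conclusion

For a decision tree of fixed structure, connectivity reduces the worst-case multiplier from about $L^d/d!$ to $\Delta(\varepsilon)$. Each threshold saves a factor $2\varepsilon^2/(1+\varepsilon)$. For fixed $d$ this is asymptotically exact for random signs whenever $\varepsilon^2L\to\infty$. It is also exact for the overfitting of ERM when first the sample sizes and then the confidence level grow. Model sets enter twice: the monotonic lattice bounds every tree on every data set, and the alternating tree attains the bound.

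The finite-sample bound (9) requires $\ell=k$, and for large $\lambda$ its limit exceeds $\Psi_d(\lambda)$ by a factor of about $\lambda\sqrt{2\pi}$. Removing this restriction and this factor remains open. The bounds describe the worst data and make no use of splitting, so they can be conservative when few classifiers have low error. General linear classifiers are not covered.
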